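# Sharp gain condition and multivariable extension of the non-overshooting quasi-continuous second-order robust feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified quasi-continuous control of Ruderman and Efimov (2025c) is known to stabilize a double integrator with disturbance bound $D$ if its gain satisfies $\gamma>2\sqrt2D^{1.5}+D+\frac12$. We prove that the condition $\gamma>D$, anticipated there, is necessary and sufficient. This is the scalar case of a theorem for any number of inputs and an unknown, bounded, time-varying input matrix whose symmetric part is at least $b_1I$, $b_1>0$. An explicit extension of the control, which uses only the bounds of this matrix, gives uniform global finite-time stability if and only if $b_1\gamma>D$. The norm of the position error has a single maximum and then decreases strictly to zero. We also obtain (i) the exact best and worst settling times for the scalar plant with unit input gain, (ii) the exact stability region for the scalar plant with saturation and uncertain gain, and (iii) input-to-state stability with respect to measurement noise, for all $b_1\gamma>D$, when the input matrix is a multiple of the identity.

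**Keywords:** second-order dynamics, quasi-continuous control, finite-time convergence, non-overshooting, uncertain input matrix, saturation, measurement noise

## 1. Introduction

The perturbed double integrator is a basic model of motion control. Sliding mode methods reject its bounded matched disturbances in finite time (Shtessel et al., 2014). Quasi-continuous controllers do so with a discontinuity at the origin only, for single-input plants (Levant, 2005b) and for uncertain multi-input plants (Levant and Shustin, 2018). For classical algorithms such as twisting, the admissible gains are well understood; see Levant (2007) and Zapf et al. (2026). Safety specifications may also forbid an overshoot, which the homogeneous stabilizers of Polyakov and Krstic (2023) avoid on invariant sets of initial states.

Ruderman and Efimov (2025a) combined a relay of gain $\gamma$ with the singular damping of Ruderman (2021). For disturbances bounded by $D$, they proved convergence without overshoot if $\gamma>D^{1.5}+D+\frac12$. They studied a regularization, under a stronger condition, in Ruderman and Efimov (2025b). Their modified law (Ruderman and Efimov, 2025c) is defined on the whole plane, and its main theorem gives uniform global asymptotic stability if

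$$\gamma>2\sqrt2\,D^{1.5}+D+\tfrac12. \tag{1}$$

They expected $\gamma>D$ to suffice, but did not prove it. Their theorem concerns a scalar plant with known input gain, exact measurements and an unlimited actuator.

The present paper proves the expected condition in a wider setting. Theorem 1 treats plants of any dimension whose unknown time-varying input matrix is bounded and uniformly positive definite. The matrix need not be symmetric, and the ratio of its bounds is arbitrary. The gain condition is necessary and sufficient, the convergence is in finite time, and the Euclidean distance to the target decreases monotonically after its single maximum. For one input the control is exactly that of Ruderman and Efimov (2025c). In that case Proposition 2 gives the exact settling time bounds for unit input gain, and Theorem 2 gives the exact stability region under saturation. Theorem 3 treats measurement noise when the uncertain input gain is scalar.

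Some ingredients come from earlier work. The ratio $x_2^2/|x_1|$ and its differential equation appear in Ruderman and Efimov (2025a, proof of Theorem 4). Comparison with an extremal trajectory is the classical majorant technique, cf. Levant (2007). The scaling argument for noise follows Levant (2005a), although the singular damping here needs a separate estimate. To our knowledge, the multivariable damping term and the Lyapunov function below are new.

## 2. Control system

Consider the system

$$\dot x_1=x_2,\qquad \dot x_2=B(t)u+d(t),\qquad x_1,x_2,u\in\mathbb R^m. \tag{2}$$

The unknown pair $(B,d)$ is called *admissible* if it is measurable and, for all $t$ and $y\in\mathbb R^m$,

$$y^\top B(t)y\ge b_1|y|^2,\qquad |B(t)y|\le b_2|y|,\qquad |d(t)|\le D. \tag{3}$$

Here $0<b_1\le b_2$, and $|\cdot|$ is the Euclidean norm. We write $\|x\|=\max\{\sqrt{|x_1|},|x_2|\}$. For $x_1\neq0$ put

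$$r=|x_1|,\quad e=\frac{x_1}{r},\quad v=|x_2|,\quad p=e^\top x_2,\quad n=|x_2-pe|,$$

$$p_\pm=\max\{\pm p,0\},\qquad q=\frac{p_-^2+n^2}{r}.$$

Thus $p$ is the radial velocity and $n$ the tangential speed. They satisfy $\dot r=p$ and $\dot p=e^\top\dot x_2+n^2/r$. If $x_1(0)=0\ne x_2(0)$, then $p(0)$ means the right limit $|x_2(0)|$.

The proposed control, with gain $\gamma>0$, is

$$u=-\gamma e-\delta,\qquad \delta=\frac{-p_-^2\,e+\kappa n^2\xi}{r}, \tag{4}$$

$$\xi=e+\frac{x_2}{h},\qquad h=\frac{p+\sqrt{p^2+\varepsilon^2v^2}}{\varepsilon^2}, \tag{5}$$

with $\delta=0$ for $x_2=0$. The auxiliary constants do not depend on $\gamma$, $D$ or $m$:

$$\lambda=\frac{b_1}{b_2},\qquad \varepsilon=\frac\lambda4,\qquad \kappa\ge\frac2{b_1}+\frac{60}{\lambda^3}. \tag{6}$$

For $x_2\ne0$, $h$ is the positive root of $\varepsilon^2h^2=v^2+2ph$. Hence $|\xi|^2=1+\varepsilon^2$. Together with $v/h=|\xi-e|$, this gives

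$$1\le|\xi|\le1.04,\qquad \frac v3\le h\le\frac{3v}{\varepsilon^2},\qquad |u|\le\gamma+2\kappa q. \tag{7}$$

The term $n^2\xi$ is smooth for $x_2\neq0$ and positively homogeneous of degree two in $x_2$. Therefore $u$ is locally Lipschitz on $\{x_1\ne0\}$.

A *solution* is a locally absolutely continuous function with $\dot x_1=x_2$ that satisfies the second equation of (2) for almost all $t$ with $x_1(t)\neq0$. This includes all Carathéodory and Filippov solutions, whatever value $u$ has on $x_1=0$. Under the gain conditions below, the solutions we construct are Filippov solutions: at the origin they use the equivalent control $-B^{-1}d$, whose norm is at most $D/b_1$.

Uniform global asymptotic stability (UGAS) means that one $\mathcal{KL}$ estimate holds for all admissible pairs and all solutions. It follows from the finite-time estimate

$$\|x(t)\|\le N\|x(0)\|\ \text{ for } t\ge0,\qquad x(t)=0\ \text{ for } t\ge N\|x(0)\|, \tag{8}$$

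where $N$ is independent of $x(0)$, $B$ and $d$.

*Remark 1.* For $m=1$ we have $n=0$. Then $\delta=|x_2|x_2/|x_1|$ if $x_1x_2<0$, and $\delta=0$ otherwise. This is the law of Ruderman and Efimov (2025c), and it does not involve $b_1$ or $b_2$.

*Remark 2.* The scalar formula cannot simply be read with vectors. Let $m\ge2$, and take $\delta=vx_2/r$ for $p<0$ and $\delta=0$ otherwise. Then circular motions with $v^2=\gamma r$ are solutions even for $B=I$ and $d=0$. In (5), $h$ is the gauge of the velocity ball with center $-e$ and radius $\sqrt{1+\varepsilon^2}$, and $\xi$ is an outer normal of this ball. For $p\ge0$ this normal is close to $e$. The same term can therefore reduce $h$ and overcome the centrifugal acceleration $n^2/r$, for every admissible $B$.

## 3. Unperturbed behavior

In this section $m=1$, $B=1$ and $d=0$. As in Ruderman and Efimov (2025c), let $U=\{x_1x_2\ge0\}$ and $C=\{x_1x_2<0\}$. Write $r_0=r(0)$ and $p_0=p(0)$.

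### 3.1 Solution in the II. and IV. quadrants

Consider an inward motion ($p<0$) that begins at a distance $r_*$, and put

$$z=p^2/r,\qquad s=\ln(r_*/r).$$

Since $\dot s=-p/r$ is continuous and positive, $s$ can serve as the independent variable. Then

$$\frac{dz}{ds}=z-2\dot p. \tag{9}$$

This identity is kinematic, so it also holds almost everywhere in the perturbed case.

**Proposition 1.** *Let $r_0>0$, $p_0\le0$, $\Omega=(p_0^2-2\gamma r_0)/r_0^2$ and $\omega=\sqrt{|\Omega|}$. The solution reaches the origin at the time*

$$T_\gamma(x(0))=\sqrt{\frac{2r_0}{\gamma}}\;\psi\Bigl(\frac{|p_0|}{\sqrt{2\gamma r_0}}\Bigr),\qquad
\psi(\sigma)=\begin{cases}\dfrac{\arccos\sigma}{\sqrt{1-\sigma^2}},&\sigma<1,\\[2mm] 1,&\sigma=1,\\[1mm] \dfrac{\operatorname{arcosh}\sigma}{\sqrt{\sigma^2-1}},&\sigma>1.\end{cases} \tag{10}$$

*With $\tau=T_\gamma-t\geq0$, the distance $r(t)$ equals*

$$\frac{2\gamma}{\omega^2}\sin^2\frac{\omega\tau}2,\qquad \frac{\gamma\tau^2}2,\qquad \frac{2\gamma}{\omega^2}\sinh^2\frac{\omega\tau}2$$

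*for $\Omega<0$, $\Omega=0$ and $\Omega>0$, respectively.*

**Proof.** Here $\dot p=z-\gamma$, so (9) reads $dz/ds=2\gamma-z$. Its solution is $z=2\gamma+\Omega r$. Thus $p^2=2\gamma r+\Omega r^2$, which is positive for $0<r<r_0$ and vanishes at $r=0$. The remaining time is
$$\tau=\int_0^{r(t)}\frac{dy}{\sqrt{2\gamma y+\Omega y^2}}.$$
Evaluating this integral gives both statements. ∎

*Remark 3.* The case $\Omega<0$ is Proposition 1 of Ruderman and Efimov (2025c). In their formula (18) for the time, the radicand should read $2\gamma x_1(0)-x_2^2(0)$.

### 3.2 Solution in the I. and III. quadrants

For $x(0)\in U\setminus\{0\}$ we have $\dot p=-\gamma$ until the time $p_0/\gamma$. At that time the system is at rest at the distance $r_0+p_0^2/(2\gamma)$. Adding (10) gives

$$T_\gamma(x(0))=\frac1\gamma\Bigl(p_0+\frac\pi2\sqrt{2\gamma r_0+p_0^2}\Bigr). \tag{11}$$

## 4. Perturbed behavior

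We first record a lemma on the radial motion.

**Lemma 1.** *Let $a,K>0$. Suppose that on a time interval $r>0$, the derivative $p=\dot r$ is locally absolutely continuous, and*

$$\dot p\le-a+Kp_-^2/r\quad\text{a.e.} \tag{12}$$

*Put $w=\sqrt{a/(2K)}$ and*

$$E=r+\frac{p_+^2}{2a},\qquad \Theta=\frac2a\bigl(p+w\sqrt E\bigr)_++\frac2w\sqrt E. \tag{13}$$

*Then $\dot E\le0$ and $\dot\Theta\le-1$ a.e. Moreover, $p$ has at most one zero. It is positive before this zero and negative after it.*

**Proof.** By (12), $\dot E=p+p_+\dot p/a\le p-p_+\le0$.

Where $p+w\sqrt E>0$, we have $p_-^2\le w^2r$. Hence $\dot p\le-a/2$, and so $\dot\Theta\le-1$. Elsewhere the first term of $\Theta$ is at its minimum, so its derivative is zero a.e. There $p<0$ and $E=r$, and $\frac{d}{dt}\sqrt r=p/(2\sqrt r)\le-w/2$. Again $\dot\Theta\le-1$.

Finally, $\dot p\le-a/2$ near every zero of $p$. So the zeros are isolated and $p$ decreases through each of them. This excludes two consecutive zeros. ∎

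### 4.1 Solution-based approach

For the plant of Ruderman and Efimov (2025c), the extreme transients can be computed exactly. Put $z_0=p_0^2/r_0$ if $x(0)\in C$, and $z_0=0$ otherwise.

**Proposition 2.** *Let $m=1$, $B=1$, $\gamma>D$ and $x(0)\ne0$. Every solution first reaches the origin at a time $T$ with*

$$T_{\gamma+D}(x(0))\le T\le T_{\gamma-D}(x(0)), \tag{14}$$

*where the bounds are given by (10) and (11). Both are attained by constant disturbances. The supremum of $|u(t)|$ over $0<t<T$ and all admissible $d$ equals $\max\{\gamma+2D,\ z_0-\gamma\}$.*

**Proof.** While $x_1\neq0$, the sign $e$ is constant and
$$\dot p=-\alpha(t)+p_-^2/r,\qquad \alpha=\gamma-ed\in[\gamma-D,\gamma+D].$$
So Lemma 1 applies. If $p_0>0$, the duration of the outward motion lies between the two values $p_0/(\gamma\pm D)$. It ends at a distance $r_*$ between the two values $r_0+p_0^2/(2(\gamma\pm D))$. If $p_0\le0$, then $r_*=r_0$.

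On the inward motion, (9) reads $dz/ds=2\alpha-z$. With $\theta=r/r_*$ we get

$$z_0\theta+2(\gamma-D)(1-\theta)\le z\le z_0\theta+2(\gamma+D)(1-\theta). \tag{15}$$

Hence the motion continues until $r=0$, and $p^2=rz\to0$. Its duration is $\int_0^{r_*}(rz)^{-1/2}dr$. By (15), this lies between the values of (10) for the gains $\gamma\pm D$. For a start at rest, (10) increases with the distance. This proves (14), and $d=\pm De$ gives equality throughout.

On the outward motion $|u|=\gamma$. On the inward motion $|u|=|z-\gamma|$, with $0\le z\le\max\{z_0,2\gamma+2D\}$. The value $z_0$ is taken initially, and $z\to2\gamma+2D$ for $d=-De$. ∎

For a start at rest, Ruderman and Efimov (2025a, Proposition 5) bounded the control by $3\gamma+2D$. The exact value is $\gamma+2D$.

### 4.2 Lyapunov function approach

We now allow any $m$ and any admissible $B$. The following theorem is the main result.

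**Theorem 1.** *For the system (2)–(6), the following are equivalent:*

*(a) $b_1\gamma>D$;*

*(b) the origin is UGAS;*

*(c) a solution on $[0,\infty)$ exists for every initial state and admissible pair, and all solutions satisfy (8) with one constant $N$.*

*Suppose these hold, and put $a=b_1\gamma-D$. Let $x(0)\ne0$, and let $T$ be the settling time. Then:*

1. *$x_1(t)\ne0$ on $(0,T)$. If $p(0)\le0$, then $|x_1|$ decreases strictly on $[0,T]$. Otherwise it rises to a single maximum, which is at most $r(0)+p(0)^2/(2a)$, and then decreases strictly to zero.*
2. *$u$ is continuous and integrable on $(0,T)$, and $\int_0^Tq\,dt\le N\|x(0)\|$. If $b_1\ge1$, then $u$ stays bounded as $t\to T$.*

For $m=1$ and $b_1=b_2=1$, this replaces (1) by $\gamma>D$.

**Proof.** Clearly (c) implies (b). If $b_1\gamma\le D$, every state $(x_1,0)$ with $x_1\ne0$ is a rest point for the admissible pair $B=b_1I$, $d=b_1\gamma e$. So (b) implies (a). From now on assume (a).

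*Step 1: the direction $\xi$.* For $x_1,x_2\ne0$ put
$$c=e^\top\xi=1+p/h,\qquad \eta=n/h,$$
so that $c^2+\eta^2=1+\varepsilon^2$. Distinguish three regions:

$$S_1=\{\eta\le\lambda/3,\ c>0\},\qquad S_2=\{\eta\le\lambda/3,\ c<0\},\qquad S_3=\{\eta>\lambda/3\}.$$

If $\eta\le\lambda/3$, then $|c|\ge\sqrt{8/9}>14/15$ and $b_2\eta\le b_1/3$. Since $|\xi-ce|=\eta$, (3) yields

$$e^\top B\xi\ge\tfrac35b_1\ \text{ on }S_1,\qquad \xi^\top Be\le-\tfrac35b_1\ \text{ on }S_2. \tag{16}$$

We also claim that

$$n\le14p_-/\lambda\ \text{ on }S_2\cup S_3,\qquad p_-\le6n/\lambda\ \text{ on }S_1\cup S_3. \tag{17}$$

To check this, use $p_-/h=(1-c)_+$.

- On $S_1$, either $c\ge1$ and $p_-=0$, or $1-c\le1-c^2\le\eta^2\le\eta$.
- On $S_2$, we have $1-c>1>\eta$.
- On $S_3$, we have $\varepsilon<3\eta/4$, so $\frac7{16}\eta^2<1-c^2\le2(1-c)$. This gives $1-c>\frac{7}{96}\lambda\eta>\lambda\eta/14$. It also gives $|c|<1$, so $1-c<2<6\eta/\lambda$.

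*Step 2: the radial velocity.* While $x_1\ne0$,

$$\dot p=-\gamma e^\top Be+e^\top d+\frac{(e^\top Be)\,p_-^2+(1-\kappa e^\top B\xi)\,n^2}{r}.$$

The first two terms sum to at most $-a$, and the fraction is absent if $x_2=0$. On $S_1$ the coefficient of $n^2$ is negative, by (16) and $\kappa b_1\ge2$. Elsewhere it is at most $1+2\kappa b_2$, and (17) applies. Hence (12) holds with
$$K=b_2+196(1+2\kappa b_2)/\lambda^2.$$
So Lemma 1 applies. In particular, $x_2$ vanishes at most once on any interval where $x_1\ne0$.

*Step 3: the gauge $h$.* Put $R=\varepsilon^2h-p=\sqrt{p^2+\varepsilon^2v^2}$. Differentiating $\varepsilon^2h^2=v^2+2ph$ gives

$$\frac Rh\,\dot h=\xi^\top\dot x_2+\frac{n^2}r=\xi^\top(d-\gamma Be)+\frac{(\xi^\top Be)\,p_-^2+(1-\kappa\xi^\top B\xi)\,n^2}{r}.$$

The quantity $(\xi^\top Be+\frac35b_1)p_-^2$ is nonpositive on $S_2$, by (16). Elsewhere it is at most $1.64\cdot36\,b_2n^2/\lambda^2=59.04\,b_1n^2/\lambda^3$, by (7) and (17). Moreover $\xi^\top B\xi\ge b_1$, and (6) gives
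$$1-\kappa b_1+59.04\,b_1/\lambda^3\le-\tfrac35b_1.$$
With $A=2(b_2\gamma+D)$, we obtain

$$\frac Rh\,\dot h\le A-\frac35b_1q. \tag{18}$$

Now $R/h=1+\varepsilon^2-c$ and $|c|\le1+\varepsilon^2/2$, so $\varepsilon^2/2\le R/h\le3$. Therefore
$$\dot h\le L-\tfrac15b_1q,\qquad L=2A/\varepsilon^2.$$

*Step 4: the Lyapunov function.* On $\{x_1\ne0\}$ consider the locally Lipschitz function

$$V=h+(L+1)\Theta.$$

By (7) and (13), there are constants $k_1,k_2>0$ with $k_1\|x\|\le V\le k_2\|x\|$. Lemma 1 and Step 3 give

$$\dot V\le-1-\tfrac15b_1q\quad\text{a.e.}$$

Take a maximal solution with $x(0)\ne0$. Then $x_1(t)\neq0$ for small $t>0$. Let $(0,T)$ be the largest interval on which the solution exists and $x_1\ne0$. Integration gives

$$k_1\|x(t)\|+t+\frac{b_1}5\int_0^tq\,dt'\le k_2\|x(0)\|,\qquad 0<t<T. \tag{19}$$

So $T\le k_2\|x(0)\|$. By (7), $u$ is integrable on $(0,T)$, and hence $x$ has a limit $x(T)$. Maximality forces $x_1(T)=0$.

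By Lemma 1, $p<0$ near $T$, so $q=v^2/r$ there. Also $r(t)\le(T-t)\sup v$. If $x_2(T)\neq0$, then $q$ would not be integrable, contrary to (19). Thus $x(T)=0$.

No solution leaves the origin. Otherwise there are $t_0<t_1$ with $x(t_0)=0$ and $x\ne0$ on $(t_0,t_1]$. Starting (19) at $t\in(t_0,t_1)$ gives $k_1\|x(t_1)\|\le k_2\|x(t)\|$. Letting $t\downarrow t_0$ gives a contradiction.

This proves (8) and the bound on $\int_0^T q\,dt$. Statement 1 follows from Lemma 1.

*Step 5: existence.* Only the case $x(0)=(0,y)$, $y\ne0$, needs an argument. Consider the solutions that start at $(\theta y,y)$ with $0<\theta\le1$. They have $q(0)=0$. As long as $x_1\ne0$ and $q\le1$,
$$|\dot x_2|\le F:=b_2(\gamma+2\kappa)+D.$$
Since $\frac d{dt}[(t+\theta)x_2-x_1]=(t+\theta)\dot x_2$, it follows that

$$|x_2-y|\le Ft,\qquad \Bigl|x_2-\frac{x_1}{t+\theta}\Bigr|\le Ft.$$

For $t\le t_0:=|y|/(4F\max\{1,F\})$, these inequalities imply
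$$r\ge(t+\theta)|y|/2,\qquad p>0,\qquad n\le Ft.$$
Hence $q\le2F^2t/|y|\le1/2$, and by continuity the bounds hold on all of $[0,t_0]$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $\theta\to0$. The limit satisfies $r\ge t|y|/2$, and it is a solution by dominated convergence. By Step 4 it continues to the origin, where it is extended by zero.

*Step 6: boundedness of the control.* Let $b_1\ge1$. Near $T$ we have $q=v^2/r$ and $R\le1.04v$. Whenever $q\ge15A$, (18) gives

$$\frac d{dt}\ln\frac h{\sqrt r}\le-\frac{8q}{15R}+\frac v{2r}\le\Bigl(\frac12-\frac8{15.6}\Bigr)\frac vr<0.$$

By (7), $q/9\le h^2/r\le9q/\varepsilon^4$. So $h^2/r$ decreases whenever it exceeds $135A/\varepsilon^4$. Hence $q$ and $u$ are bounded near $T$. ∎

*Remark 4.* The condition $b_1\ge1$ can always be met by rescaling the input. The bound on $u$ depends on the initial state, as Proposition 2 already shows. The constants in (6) have not been optimized.

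### 4.3 Limited control amplitude

Let $m=1$, and replace $u$ by $\operatorname{sat}_M(u)=\max\{-M,\min\{u,M\}\}$ with $M>0$. Put

$$g=\min\{\gamma,M\},\qquad a_M=b_1g-D,$$

$$G(z)=z+2D+2\max_{b\in[b_1,b_2]}b\operatorname{sat}_M(\gamma-z),$$

$$G_*=G(\gamma+M)=\gamma+2D-(2b_1-1)M.$$

The function $G$ is positive on $[0,\gamma]$, affine on $[\gamma,\gamma+M]$, and has slope one afterwards. So it is positive on $[0,\infty)$ exactly when $G_*>0$. For $a_M>0$ define

$$\rho=\begin{cases}0,&G_*\le0,\\[1mm] \dfrac{G_*}{2a_M}\exp\Bigl(-\displaystyle\int_0^{\gamma+M}\frac{dz}{G(z)}\Bigr),&G_*>0.\end{cases} \tag{20}$$

**Theorem 2.** *The origin of the saturated scalar system is UGAS if and only if $a_M>0$ and $\rho<1$. In that case property (c) of Theorem 1 holds. For $a_M>0$, the condition $G_*\le0$ is necessary and sufficient for $x_1$ to keep its sign along every solution that starts in $U$.*

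**Proof.** If $a_M\le0$, the pair $B=b_1$, $d=b_1ge$ produces nonzero rest points. So let $a_M>0$.

Call a maximal time interval with $x_1\ne0$ an *arc*. Since $\operatorname{sat}_M(\gamma-z)\ge g-z$ for $z\geq0$, inequality (12) holds on each arc with $a=a_M$ and $K=b_2$. Also $|\dot x_2|\le b_2M+D$. By Lemma 1, an arc that starts at $x^0\ne0$ lasts at most $N_0\|x^0\|$, satisfies $\|x\|\le N_0\|x^0\|$, and ends on $x_1=0$. The constant $N_0$ is the same for all arcs.

Suppose the arc starts in $U$, and let $r_*$ be its largest distance. On the inward motion, (9) gives $dz/ds\le G(z)$ with $z(0)=0$. Since $G$ is Lipschitz, $z\le Z$, where $dZ/ds=G(Z)$ and $Z(0)=0$.

If $G_*\le0$, then $Z\le\gamma+M$. If $G_*>0$, then $Z$ reaches $\gamma+M$ at $s_1=\int_0^{\gamma+M}dz/G(z)$, and afterwards
$$Z=\gamma+M+G_*\bigl(\exp(s-s_1)-1\bigr).$$
In both cases $\exp(-s)Z(s)\to2a_M\rho$. As $p^2=r_*\exp(-s)z$, the terminal speed satisfies $v_{\rm end}^2\le2a_M\rho\,r_*$.

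If the arc starts on $x_1=0$ with speed $v_{\rm start}$, then $r_*\le v_{\rm start}^2/(2a_M)$ by Lemma 1. Hence

$$v_{\rm end}^2\le\rho\,v_{\rm start}^2. \tag{21}$$

These bounds on $r_*$ and $v_{\rm end}$ are attained. Take $B=b_1$ and $d=De$ on the outward motion. On the inward motion take $d=-De$, with $B$ equal to a maximizer in the definition of $G$. In each phase the resulting equation is locally Lipschitz, and the values of $B$ and $d$ along its solution form an admissible pair. This proves the last statement.

If $\rho\ge1$, the extremal solution crosses $x_1=0$ infinitely often with nondecreasing speeds. Each arc lasts at least $v_{\rm start}/a_M$. So this solution exists for all time and does not converge.

If $\rho<1$, then (21) makes the sizes and durations of the arcs after the first summable as a geometric series. The concatenated arcs therefore reach the origin, with bounds linear in $\|x(0)\|$. The origin cannot be left, by the argument in Step 4 above. ∎

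*Remark 5.* For $b_1=b_2=1$, integration in (20) gives

$$\rho=\frac{g+D}{g-D}\left(\frac{(\gamma+2D-M)_+}{\gamma+2D+g}\right)^2.$$

If $M\ge\gamma+2D$, the stability condition is still $\gamma>D$. If $M=\gamma$, then $\rho=D^2/(\gamma^2-D^2)$, and stability holds exactly for $\gamma>\sqrt2D$.

### 4.4 Measurement noise

We return to the unsaturated control with any $m$, but now assume $B(t)=b(t)I$. Let $x_1$ be measured with error at most $\mu^2$, and $x_2$ with error at most $\mu$. We describe this by

$$u(t)\in\mathcal U_\mu(x(t)),\qquad \mathcal U_\mu(x)=\overline{\operatorname{co}}\,\{u(y):\ y_1\neq0,\ \|y-x\|\le\mu\}. \tag{22}$$

Filippov solutions of the noisy loop satisfy (22) with any $\mu'>\mu$ in place of $\mu$. The estimates below therefore apply to them too. The set in (22) is unbounded near $x_1=0$.

**Theorem 3.** *Let $b_1\gamma>D$. There is a constant $N'$ with the following property. For every $\mu>0$ and every admissible pair with $B=b(t)I$, each solution of (2), (22) satisfies, on its interval of existence,*

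$$\|x(t)\|\le N'\max\{\|x(0)\|,\mu\},\qquad \|x(t)\|\le N'\mu\ \text{ for }t\ge N'\|x(0)\|.$$

**Proof.** It is enough to find $\mu_0,\tau_0,N_1>0$ such that, for $\mu\le\mu_0$ and $\|x(0)\|\le1$, the solution reaches $\|x\|\le\frac12$ within time $\tau_0$ and satisfies $\|x\|\le N_1$ until then.

Indeed, the inclusion is invariant under $(t,x_1,x_2,\mu)\mapsto(\theta t,\theta^2x_1,\theta x_2,\theta\mu)$ for $\theta>0$. So from any state with $\|x\|\ge\mu/\mu_0$, the size is halved within time $\tau_0\|x\|$. The set $\|x\|\le\mu/\mu_0$ is thus reached within time $2\tau_0\|x(0)\|$. Each later excursion starts on its boundary and obeys $\|x\|\le N_1\mu/\mu_0$.

*Step 1: motion near $x_1=0$.* Let hats denote quantities evaluated at a point $y$ in (22) with $y_2\neq0$. We have $y_2^\top\hat\xi=\hat R\ge\varepsilon\hat v$ and $\kappa\varepsilon\ge1$. Treating the two signs of $\hat p$ separately gives

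$$y_2^\top\delta(y)\ge\frac{\hat p_-^3+\hat v\hat n^2}{\hat r}\ge\frac{\hat v\hat q}2,\qquad \hat v-\hat p\le\frac{2\hat r\hat q}{\hat v}.$$

For $\hat p<0$ we used $\sigma^3+1-\sigma^2\ge\frac12$ with $\sigma=\hat p_-/\hat v\in[0,1]$. Together with (7) and $|x_2-y_2|\le\mu$, this yields

$$x_2^\top u(y)\le-\gamma(\hat v-\mu)+\hat q\Bigl(\frac{2\gamma\hat r}{\hat v}-\frac{\hat v}2+2\kappa\mu\Bigr).$$

Fix $r_1=\min\{1/16,\,1/(256\gamma)\}$, and take $\mu_0\le\min\{\sqrt{r_1},\,1/(32\kappa),\,a/(8b_1\gamma)\}$.

Suppose $r\le r_1$ and $v\ge\frac12$. Then $\hat r\le2r_1$ and $\hat v\ge\frac14$, so the last bracket is nonpositive. Hence $x_2^\top u\le-\gamma(1-4\mu)v$. This inequality is linear in $u$, so it holds on all of $\mathcal U_\mu(x)$. Since $B=bI$, it implies $\dot v\le-a/2$.

Consequently, within time $1/a$ and without leaving $\|x\|\le1$, the solution reaches either $\|x\|\le\frac12$ or $r\ge r_1$.

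*Step 2: motion away from $x_1=0$.* Restart from a state with $\|x(0)\|\le1$ and $r(0)\ge r_1$. Let $\bar x$ be the noise-free solution with the same initial state and the same $b$ and $d$. By Theorem 1, it first reaches $\|\bar x\|\le\frac14$ at a time $\bar\tau\le N$.

Before $\bar\tau$, the inequality $\bar r<r_1$ implies $\bar v\ge\frac14$. It also implies $\bar p<0$, by statement 1 of Theorem 1. At such times $\bar q\ge-\frac14\frac d{dt}\ln\bar r$. Since $\int\bar q\,dt\le N$, we obtain

$$\bar r\ge r_1\exp(-4N),\qquad \|\bar x\|\le N\qquad\text{on }[0,\bar\tau].$$

These inequalities define a fixed compact subset of $\{x_1\neq0\}$. On a neighborhood of it, $u$ has a Lipschitz constant $\Lambda$. While $\mu$ and $|x-\bar x|$ are small, (22) gives
$$|u(t)-u(\bar x(t))|\le\Lambda\bigl(|x-\bar x|+2\mu\bigr).$$
Gronwall's inequality then bounds $|x-\bar x|$ on $[0,\bar\tau]$ by a fixed multiple of $\mu$, provided $\mu_0$ is small. After decreasing $\mu_0$ if necessary, $\|x(\bar\tau)\|\le\frac12$ and $\|x\|\le N+1$ on $[0,\bar\tau]$. So we may take $\tau_0=1/a+N$ and $N_1=N+1$. ∎

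*Remark 6.* Replacing the denominator of $\delta$ by $r+\mu^2$ or $\max\{r,\mu^2\}$ amounts to shifting $x_1$ along $e$ by at most $\mu^2$. These denominators are taken from Ruderman and Efimov (2025b), where they also smooth the relay. The resulting feedback is locally bounded. By Theorem 3, its Filippov solutions exist for all time and obey the stated estimates.

### 4.5 Numerical illustration

The following values are computed from the formulas above. Take the example of Ruderman and Efimov (2025c), with $m=1$, $B=1$, $D=100$ and $x(0)=(1.5,\,15)$. Condition (1) requires a gain of about $2929$, and the choice $\gamma=150$ was supported there by simulation only.

Theorem 1 certifies every $\gamma>100$. For $\gamma=150$, Proposition 2 gives the extreme settling times $T_{250}\approx0.256$ and $T_{50}\approx0.908$. The worst-case control amplitude is $350$.

By Theorem 2, an actuator limit of $M=350$ is the smallest that excludes an overshoot. With $M=150$ an overshoot is possible, but $\rho=0.8$, so global finite-time stability is retained.

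## 5. Conclusion

The modified quasi-continuous control of Ruderman and Efimov (2025c) is uniformly globally finite-time stabilizing exactly when $\gamma>D$. One additional damping term extends this result to any number of inputs with an uncertain input matrix satisfying (3). The exact condition is then $b_1\gamma>D$, and the distance to the target decreases monotonically after its single maximum. The exact settling times and the saturation criterion were obtained for scalar plants, and the noise estimate for a scalar input gain. Saturation with several inputs, and noise with a general input matrix, are not covered here.
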